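# The Wetterich Equation Started from the Classical Action: Well-Posedness and Convergence to the $\Phi^4_3$ Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Wetterich equation, with the initial condition used in practice, computes an interacting quantum field theory. This functional differential equation (FDE) is the basis of the functional renormalization group. In applications, the effective action is set equal to the classical action at a finite scale $\Lambda$ and integrated downward. The derivation from a functional integral does not justify this procedure, because the resulting solution is not the effective action of any measure.

We treat the $\varphi^4$ model on the three-dimensional torus, at every positive coupling and every mass, for regulators that include the Litim and exponential ones. The untruncated equation has a unique global solution, and its cylindrical approximation converges at a spectral rate. With an explicit mass counterterm, the solution converges at a power rate in $\Lambda$ to the effective action of the $\Phi^4_3$ measure. The cylindrical approximation reaches the same limit with polynomially many modes.

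## 1 Introduction

The functional renormalization group is used in critical phenomena, condensed matter, nuclear physics and quantum gravity [8]. Its unknown is the effective average action $\Gamma_k[\varphi]$, which evolves in a momentum scale $k$ according to the Wetterich equation [22, 16]:

$$
\partial_k\Gamma_k[\varphi]=\tfrac12\operatorname{Tr}\Big[\partial_kR_k\,\big(D^2\Gamma_k[\varphi]+R_k\big)^{-1}\Big],\qquad \Gamma_\Lambda=S. \tag{1}
$$

Here $R_k$ is an infrared regulator and $S$ is the classical action. One integrates from $k=\Lambda$ to $k=0$ and expects to obtain the quantum effective action when $\Lambda$ is large.

Solvers for FDEs make it possible to study (1) without an ansatz for $\Gamma_k$. Miyagawa and Yokota [15] reduce an FDE to a high-dimensional PDE by the *cylindrical approximation* and solve that PDE with a neural network. Their guarantees concern linear evolution equations. For the Wetterich equation, they leave open existence, uniqueness and convergence of the approximation.

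There is a further problem, which remains even for an exact solver. Equation (1) is derived by differentiating a functional integral, but the effective action of that integral does not equal $S$ at finite $\Lambda$. In fact, no measure produces the solution of (1) (Prop. 3.2). Constructions of the field theory therefore do not tell us whether (1) computes it.

We address these questions in three parts.

1. Problem (1) is globally well posed, and its cylindrical approximation converges at a spectral rate (Thm. 3.1).
2. After mass renormalization, the solution converges to the effective action of $\Phi^4_3$ (Thm. 3.3(a)). This is the main result, and it requires no smallness of the coupling.
3. The two limits can be taken together, using $O(\Lambda^{9/2})$ modes (Thm. 3.3(b)).

## 2 Related Work

Convergence of the cylindrical approximation for linear FDEs is studied in [21, 15]. Neural solvers have been developed for renormalization group equations [23, 20] and for PDEs on Hilbert spaces [5].

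Ziebell [24] derives the Wetterich equation rigorously from a regularized measure and gives conditions for removing the regularization. That work starts from the measure, whereas we start from the Cauchy problem. D'Angelo and Pinamonti [7] prove local existence for a Lorentzian flow in the local potential approximation; see also [6]. Flow equations yield continuum limits order by order in perturbation theory [19, 13]. To our knowledge, no nonperturbative continuum limit was known for (1) with an interacting classical action.

The Legendre transformation of (1) to a heat equation is classical [22, 16]. The tree-level relation between effective and Wilsonian actions is due to Morris [16]. Morris and Slade [17] apply it to the reconstruction problem of Manrique and Reuter [14], and our formula (6) is a version of it.

The $\Phi^4_3$ measure goes back to Glimm and Jaffe [11] and Feldman [9]. Our estimates build on Barashkov and Gubinelli [1, 2], from whom we take the Brownian scale decomposition, the completion of the square in the control, and the treatment of the cubic term. Their potential is local, while (1) leads to a nonlocal, nonpolynomial one. We handle it by adding a terminal control, and we obtain bounds by a pathwise induction over scales. The outcome resembles weak universality for local potentials [12].

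## 3 Proposed Approach

We work on $\mathbb T=(\mathbb R/\mathbb Z)^3$, with momenta $p\in2\pi\mathbb Z^3$ and $\langle p\rangle=(1+|p|^2)^{1/2}$. The $L^2$ pairing is $(\cdot,\cdot)$, the $L^q$ norm is $\|\cdot\|_q$, and $H=H^1(\mathbb T)$.

The regulator is the Fourier multiplier $R_k(p)=k^2r(|p|^2/k^2)$, with $R_0=0$. We assume that $r\ge0$ is continuous, nonincreasing and piecewise $C^1$ with finitely many pieces, that $r(0)>0$, and that $r$ and $r'$ decay faster than any power. Examples are the Litim regulator $r(x)=(1-x)_+$ and the exponential regulator $r(x)=x/(e^x-1)$. The classical action is

$$
S[\varphi]=\int_{\mathbb T}\tfrac12|\nabla\varphi|^2+\tfrac12m_\Lambda^2\varphi^2+\tfrac\lambda4\varphi^4,\qquad\lambda>0,\quad m_\Lambda^2\in\mathbb R .
$$

### 3.1 Step 1: The Cauchy Problem and Its Cylindrical Approximation

Put $\tilde\Gamma_k[\varphi]=\Gamma_k[\varphi]+\frac12(\varphi,R_k\varphi)$. A *solution* of (1) is a function on $(0,\Lambda]\times H$ with $\Gamma_\Lambda=S$ and the following properties.

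- The function $\tilde\Gamma$ and its first two Fréchet derivatives in $\varphi$ are jointly continuous. Away from the finitely many $k$ at which $\partial_kR_k$ jumps, $\partial_k\Gamma$ is continuous and (1) holds.
- Each Hessian $D^2\tilde\Gamma_k[\varphi]:H\to H^{-1}$ is a positive isomorphism.
- Locally uniformly in $k$, $\tilde\Gamma_k[\varphi]\ge c\|\varphi\|_H^2-M$ for some $c>0$ and $M<\infty$.

Let $P_N$ project onto the modes $|p|\le N$, and let $H_N=P_NH$. The cylindrical approximation is (1) on $H_N$, with initial value $S|_{H_N}$ and with the Hessian, inverse and trace taken in $H_N$. It is a PDE in $O(N^3)$ variables.

**Theorem 3.1 (Well-posedness and convergence of the cylindrical approximation).** *Suppose that $|p|^2+m_\Lambda^2+R_\Lambda(p)>0$ for all $p$. Then (1) has exactly one solution $\Gamma^\Lambda$, and its cylindrical approximation has exactly one solution $\Gamma^{\Lambda,N}$. Both extend continuously to $k=0$. For $s>0$ and $\varphi\in H^{1+s}$,*

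$$
\sup_{0\le k\le\Lambda}\big|\Gamma_k^{\Lambda,N}[P_N\varphi]-\Gamma^\Lambda_k[\varphi]\big|=O(N^{-2s})\qquad(N\to\infty).
$$

The hypothesis is necessary, since it is positivity of the initial Hessian at $\varphi=0$. The next statement shows that the solution lies outside the usual derivation of (1).

**Proposition 3.2 (No underlying measure).** *Let $W_k$ be the Legendre transform of $\tilde\Gamma_k^\Lambda$. There is no $k\in[0,\Lambda]$ and no positive measure $\pi$ on distributions such that $e^{W_k(J)}=\int e^{(J,\varphi)}d\pi$ for all smooth $J$.*

Both results are proved in App. B.

### 3.2 Step 2: Removing the Initial Scale

We first define the target. Fix $m>0$ and $\mu\in\mathbb R$, and let $L=m^2-\Delta$, with symbol $\omega(p)$. Let $\theta$ be smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

For dyadic $T$, put $s_T(p)=\theta(\langle p\rangle/T)/\omega(p)$. Let $\nu_T$ be the probability measure whose density with respect to the centered Gaussian of covariance $s_T$ is proportional to

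$$
\exp\Big(-\int\big(\tfrac\lambda4\varphi^4+\tfrac12\mu_T\varphi^2\big)\Big),\qquad
\mu_T=\mu-3\lambda\sum_ps_T(p)+6\lambda^2\sum_{p,q}s_T(p)s_T(q)s_T(p+q). \tag{2}
$$

The $\Phi^4_3$ measure $\nu$ is the weak limit of $\nu_T$ on $H^{-1}$. Our proof also establishes that this limit exists. Its effective average action is

$$
\Gamma^\nu_k[\varphi]=\sup_J\{(J,\varphi)-w_k(J)\}-\tfrac12(\varphi,R_k\varphi),\qquad
w_k(J)=\log\frac{\int e^{(J,\varphi)-\frac12(\varphi,R_k\varphi)}d\nu}{\int e^{-\frac12(\varphi,R_k\varphi)}d\nu}, \tag{3}
$$

where $J$ ranges over trigonometric polynomials.

Next we choose the initial mass. With $C_\Lambda=(\omega+R_\Lambda)^{-1}$ and $\Sigma_\Lambda=\omega^{-1}-C_\Lambda$, set

$$
m_\Lambda^2=m^2+\mu-3\lambda\sum_p\Sigma_\Lambda(p)+6\lambda^2\sum_{p,q}\Sigma_\Lambda(p)\Sigma_\Lambda(q)\,(\Sigma_\Lambda+3C_\Lambda)(p+q). \tag{4}
$$

The term containing $3C_\Lambda$ is of order one and has no counterpart in (2). Since $|m_\Lambda^2|\lesssim\Lambda$ and $|p|^2+R_\Lambda(p)\gtrsim\Lambda^2$, Thm. 3.1 applies for large $\Lambda$.

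**Theorem 3.3 (Convergence to $\Phi^4_3$).** *There is $\delta>0$ such that, for all $\lambda>0$, $\mu\in\mathbb R$ and $k\ge0$, the following hold as $\Lambda\to\infty$ with the mass (4).*

*(a) The functional $\Gamma_k^\nu$ is finite on $H$, and uniformly on bounded subsets of $H$,*

$$
\Gamma_k^\Lambda[\varphi]-\Gamma_k^\Lambda[0]=\Gamma_k^\nu[\varphi]+O(\Lambda^{-\delta}). \tag{5}
$$

*(b) If $N=N(\Lambda)\ge\Lambda^{3/2}$, then $\Gamma_k^{\Lambda,N}[P_N\varphi]-\Gamma_k^{\Lambda,N}[0]\to\Gamma^\nu_k[\varphi]$ for every $\varphi\in H$.*

In particular, the limit at $k=0$ does not depend on the regulator.

The proof is in App. C. It starts from an exact formula. Put

$$
C=(L+R_\Lambda-R_k)^{-1},\qquad U(\varphi)=S[\varphi]-\tfrac12(\varphi,(L-R_k)\varphi),
$$

and let $X$ be Gaussian with covariance $L^{-1}-C$. Then, up to a factor independent of $J$,

$$
e^{W_k(J)}\propto e^{\frac12(J,L^{-1}J)}\;\mathbb E\exp\Big(-\min_\psi\big\{U(L^{-1}J+X+\psi)+\tfrac12(\psi,C^{-1}\psi)\big\}\Big). \tag{6}
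$$

Thus the flow integrates over fluctuations below $\Lambda$ and only minimizes over those above it. We show that the minimization changes the limit only through the vacuum energy and the extra term in (4).

## 4 Limitations

The results concern one scalar field in finite volume. They do not cover infinite volume or four dimensions. The exponent $\delta$ is small and we have not optimized it. Uniqueness is proved under the quadratic lower bound of Sec. 3.1. Finally, the theorems concern exact solutions of (1) and of its cylindrical approximation. They give no bound on the error of a derivative expansion or of network training.

# Appendix

## A Theoretical Background

Let $(B_t)_{t\ge1}$ be a cylindrical Brownian motion on $L^2(\mathbb T)$.

**Gaussian polynomials** [18]. On a fixed finite sum of Wiener chaoses, all $L^q$ norms with $2\le q<\infty$ are equivalent (hypercontractivity). The Poincaré inequality bounds the variance of such a variable by the mean squared norm of its Malliavin derivative.

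**Martingales.** A continuous local martingale $\mathcal M$ started at zero is a time-changed Brownian motion $\beta$. If its total quadratic variation is finite, then

$$
|\mathcal M_\infty|\le(1+\langle\mathcal M\rangle_\infty)^{1/2+\varepsilon}\,\sup_{s\ge0}\frac{|\beta_s|}{(1+s)^{1/2+\varepsilon}}. \tag{7}
$$

The supremum has moments of all orders.

**Products.** We have $H^{3/4}\subset L^4$. With $\mathcal C^\alpha=B^\alpha_{\infty,\infty}$,

$$
\Big|\int\Phi K_1K_2K_3\Big|\lesssim\|\Phi\|_{\mathcal C^{-5/8}}\sum_{\rm cyclic}\|K_1\|_{H^{3/4}}\|K_2\|_4\|K_3\|_4. \tag{8}
$$

Indeed, Hölder's inequality applied to first differences bounds the product in $B^{3/4}_{1,\infty}\subset B^{5/8}_{1,1}$.

**Controls.** A control is a progressively measurable process $u$ with $\int\|u_t\|_2^2dt<\infty$ almost surely, on any filtered space carrying $B$. The following is the pathwise form of the variational principle of [10, 3].

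**Lemma A.1.** *Let $\mathcal G$ be a real measurable functional with $\mathcal Z=\mathbb Ee^{-\mathcal G(B)}<\infty$, and put*

$$
\mathcal E(u)=\mathcal G\Big(B+\int_1^\cdot u\Big)+\int(u,dB)+\tfrac12\int\|u\|_2^2 .
$$

*Every control satisfies $\mathbb Ee^{-\mathcal E(u)}\le\mathcal Z$. There is a control, called optimal, for which $\mathcal E(u)=-\log\mathcal Z$ almost surely and $B+\int u$ has law $e^{-\mathcal G}\mathbb P/\mathcal Z$.*

*Proof.* If $\int\|u\|_2^2$ is bounded, Girsanov's theorem gives $\mathbb Ee^{-\mathcal E(u)}=\mathcal Z$. Stopping and Fatou's lemma give the inequality in general.

For the second claim, martingale representation gives $e^{-\mathcal G}/\mathcal Z=\exp(\int(u,dB)-\frac12\int\|u\|_2^2)$. Change measure by this density and take $B-\int u$ as the new Brownian motion. ∎

## B Proofs I: The Cauchy Problem

We treat all $N\le\infty$ together, with $P_\infty$ the identity, and omit the index $N$ until it is needed. For finite $N$, functions of $J$ depend only on $P_NJ$, and convexity statements refer to $H_N$. Constants in this appendix may depend on $\Lambda$, but not on $N$.

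### B.1 Existence

Let $L_\Lambda=-\Delta+m_\Lambda^2+R_\Lambda$. The polynomial $\tilde\Gamma_\Lambda=\frac12(\varphi,L_\Lambda\varphi)+\frac\lambda4\|\varphi\|_4^4$ is smooth and uniformly convex on $H_N$. Its Legendre transform $W_\Lambda$ is therefore smooth, and $\varphi_J=DW_\Lambda(J)$ solves

$$
L_\Lambda\varphi_J+\lambda P_N(\varphi_J^3)=P_NJ. \tag{9}
$$

We have $\|\varphi_J\|_H\lesssim\|J\|_{H^{-1}}$. The Hessian $D^2W_\Lambda=(D^2\tilde\Gamma_\Lambda[\varphi_J])^{-1}$ is bounded above, and bounded below by $c(1+\|J\|_{H^{-1}}^2)^{-1}$. Higher derivatives grow at most polynomially. The upper and lower bounds on $\tilde\Gamma_\Lambda$ give

$$
W_\Lambda(J)\ge c\|P_NJ\|_{H^{-1}}^{4/3}-M,\qquad 0\le W_\Lambda(J+\xi)\le M\big(\|J\|_{H^{-1}}^2+\|\xi\|_2^{4/3}\big). \tag{10}
$$

Our assumptions imply $\partial_kR_k\ge0$. Let $\xi$ be the smooth Gaussian field with covariance $R_\Lambda-R_k$, and define

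$$
Z_k(J)=e^{W_k(J)}=\mathbb E\,e^{W_\Lambda(J+\xi)},\qquad0\le k\le\Lambda. \tag{11}
$$

By (10), we may differentiate under the expectation, and all $J$-derivatives are jointly continuous in $(k,J)$. Let $\mathbb E^J$ denote expectation with the weight $e^{W_\Lambda(J+\xi)}/Z_k(J)$. Then

$$
DW_k(J)=\mathbb E^J\varphi_{J+\xi},\qquad D^2W_k(J)=\mathbb E^JD^2W_\Lambda(J+\xi)+\operatorname{Cov}^J(\varphi_{J+\xi}).
$$

So $D^2W_k$ is a positive isomorphism. Jensen's inequality gives $W_k\ge W_\Lambda$, so $W_k$ grows superlinearly and $DW_k$ is a diffeomorphism. Let $\tilde\Gamma_k$ be the Legendre transform of $W_k$. The upper bound in (10) gives its quadratic lower bound.

Differentiating the Gaussian covariance in (11) yields

$$
\partial_kZ_k=-\tfrac12\operatorname{Tr}(\partial_kR_k\,D^2Z_k). \tag{12}
$$

At conjugate points, $\partial_k\tilde\Gamma_k=-\partial_kW_k$, $DW_k=\varphi$ and $D^2W_k=(D^2\tilde\Gamma_k)^{-1}$. These identities make (12) equivalent to (1).

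### B.2 Uniqueness

Take any solution. Strict convexity and coercivity make $D\tilde\Gamma_k$ bijective. The implicit function theorem then shows that the Legendre transform $W_k$ has the same regularity as $\tilde\Gamma_k$. Hence $Z_k=e^{W_k}$ satisfies (12), and $Z_k(J)\le Me^{M\|J\|_{H^{-1}}^2}$ locally uniformly in $k$.

For $q\in[k,k']$, let $\xi_q$ be the Gaussian process with independent increments and covariance $R_q-R_k$. By Itô's formula for $C^{1,2}$ functions on a Hilbert space [4], $Z_q(J+\xi_q)$ is a local martingale between jumps of $\partial_qR_q$.

If $k'-k$ is small, this process is dominated by an integrable variable, by Fernique's and Doob's inequalities. Thus $Z_k(J)=\mathbb EZ_{k'}(J+\xi_{k'})$. Dominated convergence allows the endpoints to be jump points. Finitely many such steps give (11).

### B.3 Convergence Rate

Cubing is polynomially bounded from $H^{1+r}$ to $H^r$ for every $r\ge0$. Iterating (9) therefore bounds $\|\varphi_J\|_{H^{1+r}}$ by a polynomial in $\|J\|_{H^{r-1}}$.

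We claim that $J=D\tilde\Gamma_k[\varphi]$ is bounded in $H^{s-1}$ whenever $\varphi\in H_N$ is bounded in $H^{1+s}$, uniformly in $k$ and $N$. It is bounded in $H^{-1}$ by (10). Averaging (9) gives

$$
J=L_\Lambda\varphi+P_N\mathbb E^J\big[\lambda\varphi_{J+\xi}^3-\xi\big].
$$

A bound in $H^{r-1}$ thus improves to a bound in $H^{\min(r,s-1)}$, and iteration proves the claim.

Now write a superscript for finite $N$. Testing the supremum defining $W_\Lambda^N$ with $P_N\varphi_J$ gives

$$
0\le W_\Lambda(J)-W^N_\Lambda(J)\lesssim(1+\|\varphi_J\|_H^2)\,\|\varphi_J-P_N\varphi_J\|_H^2 .
$$

With $J_N=D\tilde\Gamma^N_k[P_N\varphi]$, Jensen's inequality yields

$$
0\le\tilde\Gamma^N_k[P_N\varphi]-\tilde\Gamma_k[P_N\varphi]\le(W_k-W_k^N)(J_N)\le\mathbb E^{J_N}(W_\Lambda-W^N_\Lambda)(J_N+\xi)\lesssim N^{-2s}.
$$

By convexity and the claim,

$$
|\tilde\Gamma_k[P_N\varphi]-\tilde\Gamma_k[\varphi]|\lesssim\|\varphi-P_N\varphi\|_{H^{1-s}}\lesssim N^{-2s}.
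$$

The regulator term obeys the same bound. This proves Thm. 3.1. ∎

### B.4 Proof of Proposition 3.2

Suppose that $\pi$ exists. Put $R=R_\Lambda-R_k$ and $\hat Z(J)=\int e^{(J,\varphi)-\frac12(\varphi,R\varphi)}d\pi$. Tonelli's theorem and (11) give $\mathbb E\hat Z(J+\xi)=\mathbb EZ_\Lambda(J+\xi)$.

Replace $J$ by $J+Rh$, with $h$ a trigonometric polynomial. The Cameron–Martin formula and uniqueness of Laplace transforms show that $\hat Z(J+\xi)=Z_\Lambda(J+\xi)$ almost surely. Both functions are finite, convex and lower semicontinuous on the Fréchet space $C^\infty$, hence continuous. Since $0$ lies in the support of $\xi$, we obtain $\hat Z=Z_\Lambda$.

On constant sources $j$, the function $Z_\Lambda$ is therefore entire. By (9), its meromorphic logarithmic derivative $x(j)$ satisfies

$$
(m_\Lambda^2+R_\Lambda(0))x+\lambda x^3=j.
$$

Such a function has no poles and grows like $|j|^{1/3}$, which is impossible for an entire function. ∎

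## C Proofs II: The Continuum Limit

### C.1 Schemes

For even multipliers $\sigma$ and $A$, put

$$
g(\sigma,A)=18\lambda^2\sum_{p,q}\sigma(p)\sigma(q)A(p+q).
$$

A *scheme of size $\Lambda$* consists of even nonnegative multipliers $(G_t)_{t\ge1}$ and $C$, and a number $g_*$. Writing $\sigma_t=\int_1^tG_s^2ds$, we require

$$
\begin{gathered}
G_t(p)=0\ \text{ for }|p|>t,\qquad G_t^2\lesssim t^{-3}(1+t/\Lambda)^{-20},\qquad\operatorname{Lip}G_t^2\lesssim t^{-4},\\
C\lesssim(\Lambda^2+|p|^2)^{-1},\qquad\operatorname{Lip}C\lesssim\Lambda^{-3},\qquad|g_*-g(\sigma_\infty,C)|\lesssim\Lambda^{-2}.
\end{gathered}\tag{13}
$$

Lipschitz constants are taken on the momentum lattice. Define $a_t=\sum_p\sigma_t(p)$ and

$$
\gamma_t=\mu+\int_1^tg(\sigma_s,G_s^2)\,ds=\mu+6\lambda^2\sum_{p,q}\sigma_t(p)\sigma_t(q)\sigma_t(p+q),
$$

$$
v_t(x)=\tfrac\lambda4(x^4-6a_tx^2+3a_t^2)+\tfrac12\gamma_t(x^2-a_t).
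$$

Then $a_t\lesssim t\wedge\Lambda$ and $|\gamma_t|\lesssim\log(2(t\wedge\Lambda))$.

Fix $k$, and put $P(\varphi)=\frac12(\varphi,R_k\varphi)$ and $U(\varphi)=\int v_\infty(\varphi)+\frac12g_*\|\varphi\|_2^2+P(\varphi)$. With $X_t=\int_1^tG\,dB$ and $f\in H^{3/4}$, set

$$
\mathcal Z(f)=\mathbb E\exp\Big(-\min_{u_*\in L^2}\big\{U(f+X_\infty+C^{1/2}u_*)+\tfrac12\|u_*\|_2^2\big\}\Big).
$$

The minimum is attained because $U$ is bounded below and $C^{1/2}:L^2\to L^4$ is compact. We regard $u_*$ as a terminal control, which may depend on the whole path. The cost of $(u,u_*)$ is

$$
\mathcal E=U(\varphi)+\int_1^\infty(u,dB)+\tfrac12\int_1^\infty\|u\|_2^2+\tfrac12\|u_*\|_2^2,\qquad\varphi=f+X_\infty+\int_1^\infty Gu+C^{1/2}u_* .
$$

Both conclusions of Lemma A.1 apply, with a measurable minimizer as the optimal $u_*$.

From now on, $\tau\in[1,\Lambda]$ is dyadic. The *truncated scheme* $(G_t1_{t\le\tau},0,0)$ has size $\tau$. We denote its partition function and cost by $\mathcal Z^\tau$ and $\mathcal E^\tau$.

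**Conventions.** The symbol $\Xi\ge1$ denotes a random variable that may change between lines and may depend on the control. Each of its moments is bounded uniformly in $\Lambda$, the scheme, the control, and $f$ in a bounded subset of $H^{3/4}$.

If $\Xi_t$ is a family of such variables, then $\sum_\tau\tau^{-\varepsilon}\Xi_\tau$ and $\int_1^\infty t^{-1-\varepsilon}\Xi_tdt$ are again of this type. We use this to integrate estimates and to make them simultaneous in $\tau$. The number $\varepsilon>0$ is arbitrarily small, and moment bounds may depend on it. The exponent $\delta>0$ may decrease between lines but does not depend on $\varepsilon$.

Define

$$
Y_t=-\lambda\int_1^tG_s^2{:}X_s^3{:}\,ds,\qquad y=-\lambda C{:}X_\infty^3{:},\qquad\Phi_t=X_t+Y_t,\qquad\Phi_*=\Phi_\infty+y .
$$

Simultaneously in $t$ and $\tau$,

$$
\begin{gathered}
\|X_t\|_\infty\le\Xi(t\wedge\Lambda)^{1/2+\varepsilon},\qquad\|Y_t\|_\infty+\|Y_t\|_{H^{1/4}}\le\Xi,\\
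\|y\|_\infty\le\Xi\Lambda^{-1/2+\varepsilon},\qquad\|\Phi_*-\Phi_\tau\|_{\mathcal C^{-5/8}}\le\Xi\tau^{-\delta}.
\end{gathered}\tag{14}
$$

To see this, note that $X_t$, $G_t^2{:}X_t^3{:}$ and $y$ are stationary. Their pointwise standard deviations are $O((t\wedge\Lambda)^{1/2})$, $O(t^{-3/2})$ and $O(\Lambda^{-1/2})$. Taking a gradient multiplies these bounds by $t\wedge\Lambda$, $t$ and $\Lambda$, respectively. Hypercontractivity and Sobolev embedding give the sup-norm bounds, and Doob's inequality handles the supremum in $t$ for $X$. For the last bound, the Littlewood–Paley block of $X_\infty-X_\tau$ at frequency $n$ has variance $O(n^3(n\vee\tau)^{-2})$.

### C.2 Lemma: Renormalization at One Scale

A *stage* is one of the following:

- a finite time $t$, with scale $\rho=t$ and multiplier $A=tG_t^2$;
- the time $\infty$, with scale $\rho=\Lambda$ and multiplier $A=C$.

We drop the time index. In both cases,

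$$
A\lesssim\rho^{-2},\qquad\operatorname{Lip}A\lesssim\rho^{-3},\qquad\sigma(p)\lesssim\langle p\rangle^{-2}(1+|p|/\rho)^{-20}.
$$

**Lemma C.1.** *At each stage there is a deterministic number $e$ such that, for all $K\in H^{3/4}$ and $F=v'(\Phi)+v''(\Phi)K$,*

$$
\big|(F,AF)-g(\sigma,A)\|\Phi+K\|_2^2-e\big|+\big|(\Phi\,A{:}X^3{:},K^2)\big|\le\Xi\rho^{-\delta}\big(1+\|K\|_{H^{3/4}}^2\big), \tag{15}
$$

$$
\|F-\lambda{:}X^3{:}\|_2\le\Xi\rho^{1+\varepsilon}(1+\|K\|_2). \tag{16}
$$

*At the terminal stage, $\int{:}X^2{:}\,y^2$ differs from its mean by at most $\Xi\Lambda^{-\delta}$.*

*Proof.* Write $Q={:}X^2{:}$, $g=g(\sigma,A)$ and $h=Y+K$. Then

$$
F=\lambda{:}X^3{:}+3\lambda Qh+Xz+\big[\lambda Y^3+\gamma Y+(3\lambda Y^2+\gamma)K\big],\qquad z=\gamma+3\lambda Y^2+6\lambda YK.
$$

Up to the factor $\Xi\rho^\varepsilon(1+\|K\|_2)$, the four terms have $L^2$ norms at most $\rho^{3/2}$, $\rho$, $\rho^{1/2}$ and $1$. This proves (16). Introduce

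$$
\begin{aligned}
\Omega&=\lambda^2({:}X^3{:},A{:}X^3{:})-g\|X\|_2^2,&\qquad\Theta&=3\lambda^2Q\,A{:}X^3{:}-gX,\\
\beta_1(h,h')&=9\lambda^2(Qh,A(Qh'))-g(h,h'),&\Psi&=X\,A{:}X^3{:},
\end{aligned}
$$

and $\beta_2(h,h')=(\Psi,hh')$. Up to an error $\Xi\rho^{-1/2+\varepsilon}(1+\|K\|_2^2)$,

$$
(F,AF)-g\|X+h\|_2^2=\Omega+2(\Theta,h)+\beta_1(h,h)+2\lambda(\Psi,z). \tag{17}
$$

*Wick estimates.* We have $\sum\sigma\lesssim\rho$ and $\sigma^{*2}(p)\lesssim\langle p\rangle^{-1}$. Hence $\sup\sigma^{*n}\lesssim\rho^{n-3+\varepsilon}$ for $n\ge3$.

Expand each product above by Wick's formula. A component with $c$ contractions and $n$ remaining factors has a Fourier kernel of size $O(\rho^{c-2})$. Each of its Fourier coefficients therefore has variance $O(\rho^{2c-4}\sup\sigma^{*n})$. We use this bound for $c=0,1$.

For $c=2$, the counterterm in each of $\Omega$, $\Theta$ and $\beta_1$ leaves the kernel

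$$
18\lambda^2\sum_{q,q'}\sigma(q)\sigma(q')\big[A(q+q'+p)-A(q+q')\big]=O(|p|/\rho).
$$

The component $c=3$ occurs only in $\Omega$ and is constant. With $e_p(x)=e^{ip\cdot x}$, we obtain

$$
\operatorname{Var}\Omega\lesssim\rho^{-1+\varepsilon},\qquad\mathbb E|\hat\Theta(p)|^2\lesssim\rho^{-2+\varepsilon},\qquad\mathbb E|\beta_i(e_p,e_q)|^2\lesssim\rho^{-2+\varepsilon}\langle p\rangle^2 .
$$

*Norm estimates.* Sum the second bound over $|p|\le\rho$, and use $\|\Theta\|_2\le\Xi\rho^{1/2+\varepsilon}$ for the other frequencies. This gives $\|\Theta\|_{H^{-3/4}}\le\Xi\rho^{-1/4+\varepsilon}$.

Each $\beta_i$ has norm at most $\Xi\rho^\varepsilon$ on $L^2\times L^2$. Its restriction to frequencies below $\rho^{1/8}$ has Hilbert–Schmidt norm at most $\Xi\rho^{-1/2+\varepsilon}$. Splitting both arguments at that frequency gives

$$
|\beta_i(h,h')|\le\Xi\rho^{-\delta}\|h\|_{H^{1/4}}\|h'\|_{H^{1/4}} .
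$$

Apart from the mean of $\Omega$, these estimates control every term of (17) except $(\Theta,Y)$.

*Concentration.* Differentiate in a unit Cameron–Martin direction of $B$. The derivative $\dot X_s$ is bounded in $H^{3/4}$, uniformly in $s$, because $\int_1^\infty s^{3/2-3}ds<\infty$. The derivative $\dot Y=-3\lambda\int G_s^2(Q_s\dot X_s)ds$ has $H^{3/4}$ norm at most $\Xi$. The derivative of $(\Theta,Y)$ is

$$
\beta_1(\dot X,Y)+6\lambda^2\beta_2(\dot X,Y)+(\Theta,\dot Y),
$$

which is bounded by $\Xi\rho^{-\delta}$ uniformly in the direction. The Poincaré inequality and hypercontractivity give (15) with $e=\mathbb E[\Omega+2(\Theta,Y)]$.

Similarly, the derivative of $\int Qy^2$ is $2\int X\dot Xy^2-6\lambda(Qy,C(Q\dot X))$. It is bounded by $\Xi\Lambda^{-1/2+\varepsilon}$, which proves the last claim. ∎

### C.3 Lemma: Decomposition of the Cost

Given a control, put $\varphi_t=f+X_t+\int_1^tGu$. Define $K_t$ and $K_*$ by $\varphi_t=\Phi_t+K_t$ and $\varphi=\Phi_*+K_*$. Set

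$$
F_t=v_t'(\Phi_t)+v_t''(\Phi_t)K_t,\qquad\ell_t=u_t+G_tF_t,\qquad\ell_*=u_*+C^{1/2}F_\infty,
$$

$$
\mathcal L_\tau=\int_\tau^\infty\|\ell_t\|_2^2dt+\|\ell_*\|_2^2,\qquad\mathcal K_\tau=\sup_{t\ge\tau}\|K_t\|_{H^{3/4}} .
$$

Suprema over $t\ge\tau$ include the index $*$. The definitions give

$$
\partial_tK_t=G_t\ell_t-G_t^2(F_t-\lambda{:}X_t^3{:}),\qquad K_*-K_\infty=C^{1/2}\ell_*-C(F_\infty-\lambda{:}X_\infty^3{:}). \tag{18}
$$

By (13), (16) and the Cauchy–Schwarz inequality, for $r\in\{0,\frac34\}$,

$$
\sup_{t,t'\ge\tau}\|K_t-K_{t'}\|_{H^r}\lesssim\tau^{r-1}\mathcal L_\tau^{1/2}+\Xi\tau^{r-1+\varepsilon}\Big(1+\sup_{t\ge\tau}\|K_t\|_2\Big). \tag{19}
$$

Finally, let $\mathcal T_t=\int\big[v_t(\Phi_t)+v_t'(\Phi_t)K_t+\frac12v_t''(\Phi_t)K_t^2\big]$. Then

$$
\int v_t(\varphi_t)=\mathcal T_t+\lambda\int\big(\Phi_tK_t^3+\tfrac14K_t^4\big). \tag{20}
$$

**Lemma C.2.** *There are deterministic numbers $c_\tau$, independent of $f$ and of the control, such that*

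$$
\begin{aligned}
\mathcal E-c_\tau={}&\mathcal T_\tau+\int_1^\tau(u,dB)+\tfrac12\int_1^\tau\|u\|_2^2+\lambda\int\big(\Phi_*K_*^3+\tfrac14K_*^4\big)+P(\varphi)\\
&+\int_\tau^\infty(\ell,dB)+\tfrac12\mathcal L_\tau+\mathcal R_\tau,
\end{aligned}\tag{21}
$$

*where $|\mathcal R_\tau|\le\Xi\tau^{-\delta}(1+\mathcal K_\tau^2+\mathcal L_\tau)^{1+\varepsilon}$.*

*Proof. Finite times.* We have $(\partial_t+\frac12a_t'\partial_x^2)v_t=\frac12\gamma_t'(x^2-a_t)$. Itô's formula gives

$$
d\mathcal T=(F,d\varphi_t)+3\lambda(\Phi K^2,d\Phi)+\tfrac12\gamma_t'(\|\varphi_t\|_2^2-a_t)\,dt .
$$

Completing the square,

$$
(F,d\varphi_t)+(u,dB)+\tfrac12\|u\|_2^2dt=(\ell,dB)+\tfrac12\|\ell\|_2^2dt-\tfrac12(F,G^2F)\,dt .
$$

With $A=tG_t^2$, the drift terms other than $\frac12\|\ell\|_2^2$ sum to

$$
-\frac1{2t}\Big[(F,AF)-g(\sigma_t,A)\|\varphi_t\|_2^2+6\lambda^2(\Phi\,A{:}X^3{:},K^2)\Big]-\tfrac12\gamma_t'a_t .
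$$

By (15), their integral over $[\tau,\infty)$ is a constant plus an error of the stated size.

The remaining martingale is $3\lambda\int_\tau^\infty(G(\Phi K^2),dB)$. Its quadratic variation is at most $\Xi\tau^{-1+\varepsilon}\mathcal K_\tau^4$. Applying (7) to $\tau^{1/4}$ times this martingale shows that it too can be included in $\mathcal R_\tau$.

*The terminal step.* Put $\kappa=K_*-K_\infty$ and $\psi=C^{1/2}u_*=y+\kappa$. Let $\mathcal T_*$ be the expression defining $\mathcal T_\infty$, evaluated at $(\Phi_*,K_*)$. Expanding the polynomial and using (14),

$$
\mathcal T_*-\mathcal T_\infty=(F_\infty,\psi)+\tfrac12\int v''_\infty(\Phi_\infty)\psi^2+3\lambda\int\Phi_\infty yK_*^2+O\big(\Xi\Lambda^{-1/2+\varepsilon}(1+\|K_*\|_2^2)\big).
$$

The third term is covered by (15). The second equals $\frac{3\lambda}2\int{:}X_\infty^2{:}\,y^2$ up to

$$
\Xi\Lambda^\varepsilon\big(\Lambda^{-1/2}+\Lambda^{1/2}\|\kappa\|_2+\Lambda\|\kappa\|_2^2\big).
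$$

By (18), $\|\kappa\|_2\le\Xi\Lambda^{-1+\varepsilon}(1+\|\ell_*\|_2+\|K_\infty\|_2)$. With Lemma C.1, the second term is therefore a constant plus an admissible error. For the first term,

$$
(F_\infty,\psi)+\tfrac12\|u_*\|_2^2=\tfrac12\|\ell_*\|_2^2-\tfrac12(F_\infty,CF_\infty).
$$

It remains to combine $-\frac12(F_\infty,CF_\infty)$ with $\frac12g_*\|\varphi\|_2^2$. We may replace $g_*$ by $g(\sigma_\infty,C)=O(1)$, since $\|\varphi\|_2^2\le\Xi\Lambda^{1+\varepsilon}(1+\mathcal K_\tau^2)$. We may then replace $\varphi$ by $\varphi_\infty$. Indeed, $(\Phi_\infty,y)$ is covered by (15) with $K=1$, and the other terms of $2(\varphi_\infty,\psi)+\|\psi\|_2^2$ are small by the bounds on $y$ and $\kappa$. Now (15) applies.

Collect the deterministic constants in $c_\tau$, and use (20) at the index $*$. ∎

### C.4 Lemma: A Priori Bound

**Lemma C.3.** *For the optimal control there is a variable $\Xi$ such that $\mathcal K_\tau+\mathcal L_\tau\le\Xi$ whenever $\Xi\le\tau\le\Lambda$.*

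*Proof. Step 1: a trial control.* Take $u=0$ on $[1,\tau]$, $\ell=0$ afterward, and $\ell_*=0$. Then (18) is a linear equation for $K$, so this defines a control.

Here $K_\tau=f-Y_\tau$. For $\tau\ge\Xi$, (19) gives $\sup_{t\ge\tau}\|K_t\|_2\le\Xi$ and $\mathcal K_\tau\le\Xi\tau$. By (21) and (8), $\mathcal E-c_\tau\le\Xi\tau^4$. Lemma A.1 now gives, for all $\tau$ above a deterministic constant,

$$
-\log\mathcal Z(f)-c_\tau\lesssim\tau^4. \tag{22}
$$

*Step 2: coercivity.* For the optimal control, put

$$
\mathcal A_\tau=1+\int_1^\tau\|u\|_2^2+\mathcal L_\tau+\|K_*\|_4^4 .
$$

For $\tau\ge\Xi$, use (19) with $r=0$ backward from $K_*$ and absorb the supremum. This gives

$$
\sup_{t\ge\tau}\|K_t\|_2\lesssim\mathcal A_\tau^{1/4}+\tau^{-1}\mathcal A_\tau^{1/2}.
$$

The function $K_\tau-f$ has frequencies at most $\tau$. Bernstein's inequality and (19) with $r=\frac34$ therefore give

$$
\mathcal K_\tau\le\Xi\big(\tau\mathcal A_\tau^{1/4}+\tau^{-1/4}\mathcal A_\tau^{1/2}\big). \tag{23}
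$$

We now estimate the terms of (21):

- By (14), $|\mathcal T_\tau|\le\Xi(\tau^3+\tau^{1+\varepsilon}\|K_\tau\|_2^2)$.
- By (8), the cubic term is at most $\Xi\mathcal A_\tau^{1/2}\mathcal K_\tau$ in absolute value.
- By (7), the two stochastic integrals are at most $\Xi\tau^\varepsilon\mathcal A_\tau^{1/2+\varepsilon}$ in absolute value.
- The term $P(\varphi)$ is nonnegative.

The left side of (21) is bounded by (22). Young's inequality yields an exponent $b$, independent of small $\varepsilon$, such that

$$
\mathcal A_\tau\le\Xi\tau^b+\Xi\tau^{-\delta}\mathcal A_\tau^{1+\varepsilon}\qquad(\Xi\le\tau\le\Lambda). \tag{24}
$$

*Step 3: crude bounds.* After increasing $b$, we have

$$
\mathcal A_\tau\le\Xi\tau^b\mathcal A_{2\tau}\quad\text{if }2\tau\le\Lambda,\qquad\mathcal A_\tau\le\Xi\tau^b\quad\text{if }2\tau>\Lambda. \tag{25}
$$

The first inequality follows from $\ell=u+GF$ and the bounds

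$$
\|F_t\|_2\le\Xi(t\wedge\Lambda)^2(1+\|K_t\|_2),\qquad\|K_t\|_2\lesssim\Xi+\Big(\int_1^t\|u\|_2^2\Big)^{1/2}.
$$

For the second, Jensen's inequality gives $\mathcal E=-\log\mathcal Z\lesssim\Lambda^2$, while $U(\varphi)\ge\frac\lambda8\|\varphi\|_4^4-O(\Lambda^2)$. By (7),

$$
\|\varphi\|_4^4+\int_1^\infty\|u\|_2^2+\|u_*\|_2^2\le\Xi\Lambda^2.
$$

The same bounds on $F_t$ and $K_t$, together with (14), complete the proof of (25).

*Step 4: downward induction.* Take $\varepsilon=\delta/(4b)$ and use a single $\Xi$ in (24) and (25). The bound $\mathcal A_\tau\le2\Xi\tau^b$ holds at the largest dyadic scale.

If it holds at $2\tau$, then (25) gives $\mathcal A_\tau\lesssim\Xi^2\tau^{2b}$. Hence $\Xi\tau^{-\delta}\mathcal A_\tau^\varepsilon\le\frac12$, provided $\tau$ exceeds a fixed power of $2\Xi$. Then (24) gives the bound at $\tau$.

Apply this bound and (23) at the smallest such $\tau$. The lemma follows because $\mathcal K_\tau$ and $\mathcal L_\tau$ are nonincreasing in $\tau$. ∎

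### C.5 Proposition: Comparison with the Truncated Scheme

**Proposition C.4.** *For all $\tau\le\Lambda$ above a deterministic constant, uniformly for $f$ in bounded subsets of $H^{3/4}$,*

$$
|\log\mathcal Z(f)+c_\tau-\log\mathcal Z^\tau(f)|\lesssim\tau^{-\delta}.
$$

*Proof.* Suppose that a control satisfies $\mathcal K_\tau+\mathcal L_\tau\le\Xi$ on the event $\{\Xi\le\tau\}$. By (14), (19) and (8), we may replace $(\Phi_*,K_*)$ by $(\Phi_\tau,K_\tau)$ in the cubic and quartic terms of (21), at a cost $\Xi\tau^{-\delta}$. The same holds for $P$, which is a bounded quadratic form on $H^{-1}$. By (20), on this event,

$$
\Big|\mathcal E-c_\tau-\mathcal E^\tau-\int_\tau^\infty(\ell,dB)-\tfrac12\mathcal L_\tau\Big|\le\Xi\tau^{-\delta}. \tag{26}
$$

First take the optimal control of the full scheme, to which Lemma C.3 applies. Use Lemma A.1 for the truncated scheme, with the control equal to $u$ before $\tau$ and to $\ell$ afterward. Discarding $\frac12\|\ell_*\|_2^2\ge0$ in (26), we obtain

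$$
\mathcal Z^\tau\ge\mathbb E\exp\Big(-\mathcal E^\tau-\int_\tau^\infty(\ell,dB)-\tfrac12\int_\tau^\infty\|\ell\|_2^2\Big)\ge e^{c_\tau}\mathcal Z\,e^{-\tau^{-\delta/2}}\,\mathbb P(\Xi\le\tau^{\delta/2}).
$$

Conversely, take the optimal control of the truncated scheme and continue it with $\ell=0$ and $\ell_*=0$. Lemma C.3 for that scheme bounds $K_\tau$, and (19) then bounds $\mathcal K_\tau$. So (26) and Lemma A.1 give

$$
\mathcal Z\ge\mathbb Ee^{-\mathcal E}\ge e^{-c_\tau}\mathcal Z^\tau e^{-\tau^{-\delta/2}}\,\mathbb P(\Xi\le\tau^{\delta/2}).
$$

Markov's inequality finishes the proof. ∎

### C.6 Proof of Theorem 3.3

**Step 1: the measure.** The *standard scheme* of size $T$ has $G_t^2=\omega^{-1}\partial_t\theta(\langle p\rangle/t)1_{t\le T}$, $C=0$ and $g_*=0$. Let $n_T(f)=\log(\mathcal Z(f)/\mathcal Z(0))$ for this scheme.

Prop. C.4 gives $|n_T-n_\tau|\lesssim\tau^{-\delta}$ for $T\ge\tau$. Thus $n_T$ converges uniformly on bounded subsets of $H^{3/4}$ to a continuous function $n$.

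For $k=0$ and $f=0$, the optimally controlled field $\Phi_*+K_*$ has law $\nu_T$. By (14) and Lemma C.3, these laws are tight on $H^{-1}$. For a trigonometric polynomial $J$ and large $T$, the Cameron–Martin formula gives

$$
\log\frac{\int e^{(J,\varphi)-P}d\nu_T}{\int e^{-P}d\nu_T}=\tfrac12(J,L^{-1}J)+n_T(L^{-1}J).
$$

At $k=0$, this identifies a unique weak limit $\nu$ and bounds all exponential moments of the Fourier modes. We may therefore pass to the limit for every $k$:

$$
w_k(J)=\tfrac12(J,L^{-1}J)+n(L^{-1}J). \tag{27}
$$

This formula extends $w_k$ to a continuous, convex, translation-invariant function on $H^{-1}$.

**Step 2: the flow is a scheme.** Let $\Lambda$ be large relative to $k$. Put $R=R_\Lambda-R_k$ and $C=(L+R)^{-1}$. In the supremum defining $W_\Lambda(J+\xi)$, write

$$
(\xi,\varphi)-\tfrac12(\varphi,C^{-1}\varphi)=\tfrac12(\xi,C\xi)-\tfrac12(\psi,C^{-1}\psi),\qquad\psi=\varphi-C\xi .
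$$

After weighting the law of $\xi$ by $e^{\frac12(\xi,C\xi)}$, the field $X=C\xi$ is Gaussian with covariance

$$
\sigma=\frac{R}{L(L+R)}=L^{-1}-C.
$$

Shifting $X$ by $\sigma J$ and $\psi$ by $CJ$ turns (11) into (6). For finite $N$, the same calculation holds with $\sigma$, $C$ and $J$ multiplied by $P_N$.

Take $G_t^2=\sigma\,\partial_t\theta(\langle p\rangle/t)$. The assumptions on $r$ give

$$
\sigma\lesssim\langle p\rangle^{-2}(1+|p|/\Lambda)^{-20},\qquad|\nabla\sigma|\lesssim\langle p\rangle^{-3},\qquad C\lesssim(\Lambda+|p|)^{-2},\qquad|\nabla C|\lesssim(\Lambda+|p|)^{-3}.
$$

These imply the multiplier bounds in (13). For $N\ge\Lambda^{3/2}$, multiplication by $P_N$ preserves them. It removes values of $C$ that are $O(N^{-2})=O(\Lambda^{-3})$, and values of $G_t^2$ with $t\ge N$, which are $O(t^{-4})$.

The symbols $\sigma$ and $C$ differ from $\Sigma_\Lambda$ and $C_\Lambda$ by $O(\Lambda^{-4}R_k(p))$. Also, $\sum_{|p|>N/2}\sigma(p)\lesssim N(\Lambda/N)^{20}\lesssim\Lambda^{-8}$. Using the present symbols in (4) therefore changes it by $O(\Lambda^{-2})$. Hence

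$$
m_\Lambda^2-m^2=-3\lambda a_\infty+\gamma_\infty+g_*
$$

with $g_*$ as in (13). The potential in (6) is then the potential of this scheme, up to an additive constant.

**Step 3: generating functionals.** The truncation at $\tau\ll\Lambda$ has covariance $(1-\omega C)s_\tau$, and $\omega C\lesssim\tau^2\Lambda^{-2}$ on the support of $s_\tau$. Interpolate linearly between this covariance and $s_\tau$.

Along the interpolation, with covariance $s$, the derivative of the log partition function is bounded by $\tau^{O(1)}\Lambda^{-2}$ times the Gibbs expectation of $1+\sum_p|\hat X(p)|^2/s(p)$. The sum has $O(\tau^3)$ terms. The Gibbs density relative to the Gaussian is at most $e^{O(\tau^2)}$. The entropy inequality thus bounds the expectation by $O(\tau^3)$.

The two log partition functions consequently differ by $\tau^{O(1)}\Lambda^{-2}$. Choose $\tau$ comparable to a small power of $\Lambda$. Prop. C.4 and (27) give

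$$
W^N_k(J)-W^N_k(0)=w_k(P_NJ)+O(\Lambda^{-\delta}), \tag{28}
$$

uniformly for bounded $J\in H^{-1}$ and $\Lambda^{3/2}\le N\le\infty$.

**Step 4: superlinear growth.** We show that $w_k(J)/\|J\|_{H^{-1}}\to\infty$ as $\|J\|_{H^{-1}}\to\infty$.

Suppose not. By convexity, there are $M<\infty$, $t_i\to\infty$ and $j_i$ with $(j_i,L^{-1}j_i)=1$ such that $w_k(tj_i)\le Mt$ for $0\le t\le t_i$. Pass to a weak limit $j$.

If $j=0$, then $L^{-1}j_i\to0$ in $H^{3/4}$. By (27), $w_k(tj_i)\to t^2/2$, which is a contradiction for large $t$.

If $j\neq0$, lower semicontinuity gives $w_k(tj)\le Mt$ for all $t\ge0$. By convexity and translation invariance, a nonzero Fejér mean of $j$ satisfies the same bound. We may thus assume that $j$ is a trigonometric polynomial.

Let $f$ be a trigonometric polynomial. Use the trial control from Lemma C.3 in the standard scheme of size $T$. Then

$$
\varphi-f=\Phi_*-Y_\tau+(K_*-K_\tau).
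$$

Choose $\tau$ large in terms of $f$. By (14) and (19), there is $M_0$, independent of $f$, such that with probability at least $\frac12$ both $\|\varphi-f\|_{H^{-1}}\le M_0$ and $\mathcal E-c_\tau\le M_f$ hold. Here $M_f$ is independent of $T$.

Apply Lemma A.1 with the extra source $tj$, and bound $\log\mathcal Z(f)+c_\tau$ by Prop. C.4. Letting $T\to\infty$ gives

$$
w_k(tj+Lf)\ge t(j,f)-tM_0\|j\|_{H^1}-M_f' .
$$

By convexity, the left side is at most $Mt+\frac12w_k(2Lf)$. Hence $(j,f)\le M+M_0\|j\|_{H^1}$ for every $f$, which is impossible.

**Step 5: effective actions.** Step 4 shows that $\Gamma_k^\nu$ is finite on $H$. Since $W_k^N$ is even and convex,

$$
\tilde\Gamma_k^{\Lambda,N}[P_N\varphi]-\tilde\Gamma_k^{\Lambda,N}[0]=\sup_{J\in P_NH^{-1}}\big\{(J,\varphi)-W_k^N(J)+W^N_k(0)\big\}.
$$

Let $\varphi$ range over a bounded subset of $H$. Choose a sphere in $H^{-1}$ on which $(J,\varphi)-w_k(J)\le-1$. By (28), for large $\Lambda$ the concave function in braces is negative on this sphere. It vanishes at $J=0$, so its supremum is attained inside.

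The supremum therefore equals

$$
\sup_{J\in P_NH^{-1}}\{(J,\varphi)-w_k(J)\}+O(\Lambda^{-\delta}).
$$

Subtract the regulator term. For $N=\infty$ this is (5). For finite $N\to\infty$, continuity of $w_k$ and density of trigonometric polynomials give part (b). ∎
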